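\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\F}{\mathcal F}
\newcommand{\X}{\mathcal X}
\newcommand{\V}{\mathcal V}
\newcommand{\Vm}{\overline{\mathcal V}}
\newcommand{\W}{\mathcal W}
\newcommand{\E}{\mathbb E}
\newcommand{\Reg}{\mathbf R}
\newcommand{\Rad}{\mathfrak R}
\newcommand{\fA}{\mathfrak A}
\newcommand{\fB}{\mathfrak B}
\newcommand{\fC}{\mathfrak C}
\newcommand{\fD}{\mathfrak D}
\newcommand{\Gc}{\Gamma^{\mathrm{cvx}}}
\newcommand{\x}{\mathbf x}
\newcommand{\bv}{\mathbf v}
\newcommand{\ind}[1]{\mathbf 1\{#1\}}
\newcommand{\dist}{\operatorname{dist}}
\title{Online Learning Beyond Regret: One Slice at a Time}
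\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which vector payoffs obey Blackwell's theorem in the online learning model of Rakhlin, Sridharan and Tewari. A payoff is a three-way array, indexed by the player's move, the adversary's move and a test. Suppose the adversary can negate it. Then every one-shot feasible convex performance measure is learnable, uniformly over such measures and over restrictions of the player's moves, if and only if three complexities vanish. Each concerns only the two-dimensional \emph{slices} of the array in one direction, and the sequential complexity of the whole array may be maximal. For binary arrays the conditions say that two Littlestone dimensions and one VC dimension are finite. The number of rounds needed is exponential in just one of these dimensions, and we find the exponent up to a logarithmic factor. The sufficiency part needs neither convexity nor negation. As consequences, one class-independent reweighting of the data turns empirical risk minimization into an online learner, and Blackwell's theorem holds at a dimension-free rate for all bi-affine games on cubes, in every norm.
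\end{abstract}

\section{Introduction}

Rakhlin, Sridharan and Tewari \cite{RST} placed external regret, $\Phi$-regret, Blackwell's approachability \cite{Blackwell}, calibration and global costs in one framework, and asked which part of such a problem carries its complexity. Their Triplex Inequality gives a sufficient condition for learnability. The player should do well when the adversary's mixed strategy is announced in advance, and the family of comparators, taken as a whole, should have vanishing sequential complexity. For approachability the second requirement is martingale convergence in the payoff space. They showed that when it fails, \emph{some} one-shot approachable game with payoffs in that space is not approachable. This leaves open what happens for a given payoff function.

The condition is now known to be far from necessary. Swap regret can be driven to zero on infinite action sets \cite{DDFG,PR}, and calibration is possible at rates with little or no dependence on the dimension \cite{Peng,FGMS,FM,Tang}. In both cases the sequential complexity of the comparators does not vanish. Fishelson and Mohri \cite{FM} extend their calibration method to approachability, with a guarantee governed by a geometric parameter built from the Hilbert transform. There are also general reductions between approachability and regret minimization \cite{ABH,Dann}. To our knowledge, no condition on a payoff has been shown to be both necessary and sufficient for Blackwell's theorem.

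We give such a condition. Write the payoff as an array $\ell_\phi(f,x)$, where $f$ is the player's move, $x$ is the adversary's move, and $\phi$ is a test, such as a comparator or a linear functional. Sequential complexity lets all three indices vary together. It turns out that one index can always be frozen:
\begin{enumerate}
\item[(A)] with the test frozen, the player's moves should form an online learnable class of functions of $x$;
\item[(B)] with the player's move frozen, the tests should form an online learnable class of functions of $x$, after terms that do not depend on the player are removed;
\item[(C)] with the adversary's move frozen, the tests should form a \emph{statistically} learnable class of functions of $f$.
\end{enumerate}
Here ``learnable'' means that the sequential or classical Rademacher complexity vanishes, uniformly in the frozen index. Our results are as follows.
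\begin{itemize}
\item Under (A)--(C), advance knowledge of the adversary's mixed strategy is asymptotically worthless. This holds for every Lipschitz function of the average payoff, convex or not, and with arbitrary dependence on the adversary's empirical distribution (Theorem~\ref{thm:upper}).
\item If the adversary can negate the payoff, each of the three conditions is necessary, already for convex performance measures. The worst-case asymptotic value of advance knowledge equals the largest of the three limiting complexities, up to absolute constants. This is our main result (Theorem~\ref{thm:main}).
\item For binary arrays, let $d_1,d_2,d_3$ be the dimensions associated with (A)--(C). Then $d_2d_3\exp(\widetilde O(d_1/\varepsilon))$ rounds suffice for accuracy $\varepsilon$, and $\exp(\Omega(d_1/\varepsilon))$ rounds can be necessary (Corollary~\ref{cor:binary} and Theorem~\ref{thm:log}).
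\end{itemize}
The main theorem classifies payoffs. When a condition fails, it supplies a hard performance measure at every horizon. Other measures on the same payoff may still be learnable.

Our strategy averages past outcomes, responds to the average, and replays past responses. This scheme is due to Fishelson and Mohri \cite{FM}, who also use blocks of rounds to handle sampled forecasts. The use of responses in place of projections goes back to Bernstein and Shimkin \cite{BS}. We choose different weights, for which the error is exactly an average of Rademacher sums along trees. The identity behind this adapts Petermichl's representation of the Hilbert transform by dyadic shifts \cite{Pet}. What is new is the control of every error by a single slice, and the converse. A scalar precedent is the work of Hanneke, Livni and Moran \cite{HLM}, which ties the minimax theorem for infinite binary games to the absence of threshold patterns. Conditions on the slices of a three-way array also appear in hypergraph regularity \cite{TW}.

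Section~\ref{sec:setting} defines the model. Sections~\ref{sec:upper} and~\ref{sec:lower} contain the upper and lower bounds, Section~\ref{sec:examples} the applications, and Section~\ref{sec:as} the almost sure version. Proofs for Section~\ref{sec:upper} are in the appendix.

\section{The Setting}\label{sec:setting}

Let $\F$, $\X$ and $\Phi$ be nonempty sets, and let $\Delta(\cdot)$ denote finitely supported distributions. No topology is assumed. A \emph{payoff} is a family $\ell=(\ell_\phi)_{\phi\in\Phi}$ of functions $\ell_\phi:\F\times\X\to[-1,1]$. We view $\ell(f,x)$ as a vector with the norm $\|z\|=\sup_\phi|z_\phi|$. Functions on $\F\times\X$ are extended to $\Delta(\F)\times\Delta(\X)$ by taking expectations.

The protocol is that of \cite{RST}. In round $t$ the player selects $q_t\in\Delta(\F)$, the adversary selects $x_t\in\X$, and $f_t$ is drawn from $q_t$. Both sides see all past moves. The player wants to minimize
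\[
\Reg_T=G\Big(\frac1T\sum_{t=1}^T\ell(f_t,x_t),\ \frac1T\sum_{t=1}^T\delta_{x_t}\Big).
\]
The \emph{performance measure} $G$ is any bounded function on $\operatorname{conv}\ell(\F\times\X)\times\Delta(\X)$ that is $1$-Lipschitz in its first argument. The value of the game is
\[
\V_T=\inf_{q_1}\sup_{x_1}\E_{f_1\sim q_1}\cdots\inf_{q_T}\sup_{x_T}\E_{f_T\sim q_T}\ \Reg_T .
\]
We compare it with the value of the \emph{announced game}, in which the adversary reveals $p_t\in\Delta(\X)$ first and nothing is sampled:
\[
\W_T=\sup_{p_1}\inf_{q_1}\cdots\sup_{p_T}\inf_{q_T}\ G\Big(\frac1T\sum_{t=1}^T\ell(q_t,p_t),\ \frac1T\sum_{t=1}^Tp_t\Big).
\]
This plays the role of the middle term of the Triplex Inequality. Replacing each $\sup_{p_t}\inf_{q_t}$ by $\inf_{q_t}\sup_{p_t}$ defines the value $\Vm_T$ of the \emph{mixed game}. If $\F$ is convex and $\ell$ is affine in $f$, the player can play barycenters, so $\V_T\le\Vm_T$.

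If $G$ is jointly convex, then
\begin{equation}\label{eq:convex}
\W_T=\W_1=\sup_p\inf_qG(\ell(q,p),p)\le\V_T .
\end{equation}
Indeed, answering each $p_t$ separately gives $\W_T\le\W_1$ by Jensen's inequality. An adversary who repeats one $p$, or samples independently from it, gives $\W_T\ge\W_1$ and $\V_T\ge\W_1$. Blackwell's one-shot condition is $\W_1\le0$, and his theorem asserts, for finite games, that it implies $\limsup_T\V_T\le0$.

\begin{definition}
Let $\Gamma_T$ be the supremum of $\V_T-\W_T$ over all performance measures $G$ and all nonempty $\F'\subseteq\F$, where the player is confined to $\F'$ in both games. Let $\Gc_T$ be the same supremum over convex $G$. We say that \emph{Blackwell's theorem holds for $\ell$} if $\Gc_T\to0$.
\end{definition}

As in the approachability bound of \cite{RST}, the rate is required to be uniform over targets.

\begin{definition}
A payoff is \emph{symmetric} if for every $x\in\X$ there is a move, written $-x$, with $\ell(f,-x)=-\ell(f,x)$ for all $f$. The \emph{symmetrization} of a payoff is obtained by adding such moves to $\X$.
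\end{definition}

Symmetry is used only for lower bounds.

\subsection{Examples}

\begin{example}[Approachability]
For a payoff in the unit ball of a normed space, let $\Phi$ be the dual unit ball. Take $G(z,p)=\dist(z,S)$.
\end{example}

\begin{example}[External regret and global costs]
With a single test, $G(z,p)=z-\inf_f\ell(f,p)$ is external regret. With a vector loss, $G(z,p)=\|z\|-\inf_f\|\ell(f,p)\|$ is regret with a global cost \cite{EKMM}.
\end{example}

\begin{example}[Payoff transformations]
Consider the measure $H(\bar\ell)-\inf_\psi H(\bar\ell_\psi)$ of \cite{RST}, where bars denote time averages, $H$ is $1$-Lipschitz, and $\psi$ ranges over time-invariant payoff transformations. Stack the original and transformed payoffs into one vector. Half of this measure then has our form. This covers $\Phi$-regret and calibration.
\end{example}

\subsection{Notation}

The $\epsilon_t$ are independent uniform signs, and $C$ denotes absolute constants. A \emph{tree} $\x$ of depth $n$ is a sequence of functions $\x_t(\epsilon)$, $t\le n$, where $\x_t$ depends only on $\epsilon_1,\dots,\epsilon_{t-1}$. For $g:\F\times\X\to\mathbb R$, the sequential Rademacher complexity \cite{RST0} is
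\[
\Rad_n(g)=\sup_\x\ \E\sup_{f\in\F}\frac1n\sum_{t=1}^n\epsilon_t\,g(f,\x_t(\epsilon)),
\]
where $\x$ ranges over $\X$-valued trees. Reflecting the tree shows that $\Rad_n(-g)=\Rad_n(g)$. Allowing $\Delta(\X)$-valued trees does not change $\Rad_n(g)$: draw an independent sample at each node and apply Jensen's inequality.

\section{General Upper Bounds}\label{sec:upper}

\begin{definition}
The \emph{slice complexities} of $\ell$ are
\begin{align*}
\fA_n&=\sup_{\phi}\ \Rad_n(\ell_\phi),\\
\fB_n&=\sup_{f,f'}\ \sup_\x\ \E\Big\|\frac1n\sum_{t=1}^n\epsilon_t\big(\ell(f,\x_t(\epsilon))-\ell(f',\x_t(\epsilon))\big)\Big\|,\\
\fC_n&=\sup_x\ \sup_{f_1,\dots,f_n}\ \E\Big\|\frac1n\sum_{t=1}^n\epsilon_t\,\ell(f_t,x)\Big\|.
\end{align*}
\end{definition}

The sequences $n\fA_n$, $n\fB_n$ and $n\fC_n$ are nondecreasing by Jensen's inequality, and subadditive by splitting the sum. Hence the three complexities converge to their infima $\fA_\infty,\fB_\infty,\fC_\infty$. They do not increase when $\F$ is restricted. They are unchanged by symmetrization, because multiplying each $\epsilon_t$ by a predictable sign only relabels the tree.

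\subsection{Sliced Triplex Inequality}

\begin{theorem}[Sliced Triplex Inequality]\label{thm:upper}
Let $T\ge32$, $L=\lfloor\frac15\log_2T\rfloor$ and $k=\lfloor T^{1/5}\rfloor$. For every payoff and every performance measure,
\[
\V_T\le\W_T+16\,\fA_L+3\,\fB_k+2\,\fC_k+20\,T^{-1/5}.
\]
In the mixed game, $\W_T\le\Vm_T\le\W_T+16\,\fA_L+8\,T^{-4/5}$.
\end{theorem}

\paragraph{Discussion of Theorem~\ref{thm:upper}}
\begin{itemize}
\item The slices can be simple when the array is complex in every direction. Let $\F=\X=\Phi$ consist of all integers and all sets of integers. Put $\ell_\phi(f,x)=1$ if two of the three arguments are the same integer and the third is a set containing it, and $\ell_\phi(f,x)=0$ otherwise. Each slice is a partial matching, or is supported on one row and one column. So all slice complexities are $O(n^{-1/2})$. Yet each of $\F,\X,\Phi$, viewed as a class of functions of the other two indices, shatters the infinite set of pairs $(i,i)$. Martingale convergence therefore fails in the payoff space and in both spaces of moves.
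\item The second statement is a minimax theorem without convexity or compactness, and the number of tests plays no part in it. For finite games, the asymptotic equality of the two orders of play underlies Vieille's theorem on weak approachability \cite{Vieille}.
\item The first complexity is evaluated at depth $\log T$. Theorem~\ref{thm:log} shows that logarithmic rates are unavoidable. When the original Triplex Inequality applies, it usually gives faster rates.
\end{itemize}

\subsection{The Strategy}

Fix an integer $L\ge1$ and put $M=2^{L+1}$. For $0\le h<L$, let $\kappa_h$ be the law of $2^{h+1}+U-U'$, where $U,U'$ are independent and uniform on $\{0,\dots,2^h-1\}$. The \emph{lag distribution} $\kappa=\frac1L\sum_h\kappa_h$ is supported on $\{1,\dots,M\}$.

Given integers $k,s\ge1$, divide time into blocks of $m=Mks$ rounds. Let $y_r$ be the empirical distribution of the adversary's moves in block $r$. Away from the ends of the game, the player proceeds as follows.
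\begin{enumerate}
\item \emph{Average.} Form $p_r=\sum_j\kappa(j)\,y_{r-j}$.
\item \emph{Respond.} Answer $p_r$ as in the announced game. Approximate the answer by a distribution $q_r$ on at most $s$ moves.
\item \emph{Replay.} Throughout block $t$, draw moves independently from $\pi_t=\sum_j\kappa(j)\,q_{t-j}$.
\end{enumerate}

There are three sources of error, one for each direction of slicing. First, $q_r$ is chosen for blocks in its past and is used on blocks in its future. For $g:\F\times\X\to\mathbb R$ and $n$-periodic sequences $q_r\in\Delta(\F)$ and $y_r\in\Delta(\X)$, put
\[
D(g)=\frac1n\sum_{r=1}^n\sum_j\kappa(j)\big(g(q_r,y_{r+j})-g(q_r,y_{r-j})\big).
\]
Let $\fD_L(g)$ be the supremum of $|D(g)|$ over all $n$ and all such sequences. Note that $D(g)=0$ if $g$ depends on only one of its arguments.

\begin{lemma}\label{lem:lag}
For every bounded $g$, $\ \fD_L(g)\le16\,\Rad_L(g)$.
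\end{lemma}

This bound is deterministic, so it holds for all tests at once. That is why the supremum over $\phi$ stays outside the expectation in $\fA_L$.

The second error comes from sampling against an adaptive adversary.

\begin{lemma}\label{lem:sample}
Let $\pi$ be supported on at most $K$ moves and let $m\ge Kk$. Draw $f_1,\dots,f_m$ independently from $\pi$, and let each $x_i$ be a function of $f_1,\dots,f_{i-1}$. Then
\[
\E\Big\|\frac1m\sum_{i=1}^m\big(\ell(f_i,x_i)-\ell(\pi,x_i)\big)\Big\|\le3\,\fB_k .
\]
\end{lemma}

The third comes from keeping supports small, which we do by Maurey's sampling argument \cite{Maurey}.

\begin{lemma}\label{lem:thin}
For all $\tilde q\in\Delta(\F)$ and $p\in\Delta(\X)$, there is $q$ supported on at most $s$ moves with $\|\ell(q,p)-\ell(\tilde q,p)\|\le2\,\fC_s$.
\end{lemma}

\begin{proposition}\label{prop:master}
Let $\fD_L=\sup_\phi\fD_L(\ell_\phi)$. For all positive integers $T,L,k,s$,
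\[
\V_T\le\W_T+\fD_L+3\,\fB_k+2\,\fC_s+\frac{5M^2ks}T,\qquad \Vm_T\le\W_T+\fD_L+\frac{4M}T .
\]
Suppose that $G$ is convex and each $p$ has a response $b(p)$, supported on at most $s$ moves, with $G(\ell(b(p),p),p)\le0$. Then the strategy with $q_r=b(p_r)$ guarantees $\E\Reg_T\le\fD_L+3\,\fB_k+5M^2ks/T$.
\end{proposition}

Theorem~\ref{thm:upper} follows from this proposition and Lemma~\ref{lem:lag}, on taking $s=k$ and noting that $M\le2T^{1/5}$. The inequality $\W_T\le\Vm_T$ is $\sup\inf\le\inf\sup$.

\subsection{Faster Rates and Combinatorial Parameters}

Lemma~\ref{lem:lag} typically gives an error of order $L^{-1/2}$. For structured slices the order is close to $1/L$.

\begin{lemma}\label{lem:fast}
\begin{enumerate}
\item[(a)] If $g(f,x)=\langle u(f),v(x)\rangle$ in a Hilbert space, with $\|u(f)\|\le\gamma$ and $\|v(x)\|\le1$, then $\fD_L(g)\le12\gamma/L$.
\item[(b)] If $g$ is $\{0,1\}$-valued and $\{g(f,\cdot):f\in\F\}$ has Littlestone dimension at most $d$, where $d\ge1$, then $\fD_L(g)\le Cd\log(2dL)/L$.
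\end{enumerate}
\end{lemma}

Part (a) is the counterpart of Hilbert's inequality as used in \cite{FM}. Part (b) has no dependence on the number of moves.

For a $\{0,1\}$-valued payoff, let $d_1,d_2,d_3\in\{1,2,\dots,\infty\}$ be the smallest numbers that bound, respectively,
\begin{itemize}
\item the Littlestone dimension of $\{x\mapsto\ell_\phi(f,x)\}_{f\in\F}$, for every $\phi$;
\item the Littlestone dimension of $\{x\mapsto\ind{\ell_\phi(f,x)>\ell_\phi(f',x)}\}_{\phi\in\Phi}$, for every $f,f'$;
\item the VC dimension of $\{f\mapsto\ell_\phi(f,x)\}_{\phi\in\Phi}$, for every $x$.
\end{itemize}

\begin{corollary}\label{cor:binary}
For a $\{0,1\}$-valued payoff and $T\ge32$,
\[
\Gamma_T\le C\,\frac{d_1\log\log T}{\log T}+C\,\frac{\sqrt{d_2+d_3}}{T^{1/10}} .
\]
Moreover, for $\varepsilon\in(0,1)$ we have $\Gamma_T\le\varepsilon$ whenever $T\ge d_2d_3\,(2d_1/\varepsilon)^{Cd_1/\varepsilon}$.
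\end{corollary}

\section{Lower Bounds}\label{sec:lower}

\subsection{All Three Conditions Are Necessary}

\begin{proposition}\label{prop:lower}
For a symmetric payoff and all $T,n\ge1$,
\[
\fA_T\le\Gc_T,\qquad \fB_T\le2\,\Gc_T,\qquad \fC_n\le2\,\Gc_T+\sqrt{\frac{(4T+2)\log(n+1)}n}.
\]
\end{proposition}

\begin{proof}
Each measure below is convex and has $\W_1=0$, so its value is at most $\Gc_T$ by \eqref{eq:convex}. The first two adversaries are the equalizers of \cite{RST}, applied to one slice.

\emph{A frozen test.} Fix $\phi$ and a tree $\x$, and let $G(z,p)=z_\phi-\inf_f\ell_\phi(f,p)$. The adversary draws signs $\epsilon_t$ and plays $x_t=-\epsilon_t\x_t(\epsilon)$. Then $\E\,\ell_\phi(f_t,x_t)=0$ for every strategy of the player. Hence
\[
\E\Reg_T=\E\sup_f\frac1T\sum_t\epsilon_t\,\ell_\phi(f,\x_t(\epsilon)).
\]
Take the supremum over $\x$ and $\phi$.

\emph{Frozen moves of the player.} For $q\in\Delta(\F)$ define $G_q(z,p)=\|z-\ell(q,p)\|$. Fix distinct $f,f'$ and a tree $\x$. Let $\F'=\{f,f'\}$, and use $G_q$ with $q$ uniform on $\F'$. Write $\sigma_t=1$ if $f_t=f$ and $\sigma_t=-1$ otherwise. The adversary draws a fresh sign $\xi_t$ and plays $x_t=\xi_t\x_t(\epsilon)$, where $\epsilon_i=\sigma_i\xi_i$. Since $\xi_t$ is independent of $\sigma_t$ and the past, the $\epsilon_t$ are independent uniform signs. Also
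\[
\ell(f_t,x_t)-\ell(q,x_t)=\tfrac12\epsilon_t\big(\ell(f,\x_t(\epsilon))-\ell(f',\x_t(\epsilon))\big).
\]
Averaging over $t$ and taking expected norms gives the second inequality.

\emph{A frozen move of the adversary.} Fix $x$ and $f_1,\dots,f_n$. Put $\F'=\{f_1,\dots,f_n\}$ and $v_i=\ell(f_i,x)$. Consider $G_q$, for $q\in\Delta(\F')$, against an adversary who always plays $x$. Its value is at most $\Gc_T$, so $\ell(q,x)$ lies within $\Gc_T$ of an average of $T$ of the vectors $v_i$, with repetitions allowed. There are at most $n^T$ such averages.

Let $Y=\frac1n\sum_i\epsilon_iv_i$. We can write $Y=\lambda\,\ell(q_+,x)-(1-\lambda)\,\ell(q_-,x)$, where $\lambda$ is the fraction of positive signs and $q_\pm\in\Delta(\F')$. Replacing both points by their approximations gives a function $Z$ of $\epsilon$ with $\|Y-Z\|\le\Gc_T$. It takes at most $N=(n+1)^{2T+1}$ values. Since also $\|\E[Y\mid Z]-Z\|\le\Gc_T$,
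\[
\E\|Y\|\le2\,\Gc_T+\E\big\|\E[Y\mid Z]\big\|\le2\,\Gc_T+\frac1n\,\E\sum_i\big|\E[\epsilon_i\mid Z]\big| .
\]
The last expectation equals $\E\sum_i\epsilon_i\tau_i(Z)$, where $\tau_i(Z)$ is the sign of $\E[\epsilon_i\mid Z]$. It is at most the expected maximum of $N$ Rademacher sums with coefficients in $[-1,1]$, which is at most $\sqrt{2n\log N}$.
\end{proof}

Combining Proposition~\ref{prop:lower} with Theorem~\ref{thm:upper}, applied to each $\F'\subseteq\F$, gives the main result.

\begin{theorem}[Characterization]\label{thm:main}
Let $\ell$ be a symmetric payoff and let $\theta=\max\{\fA_\infty,\fB_\infty,\fC_\infty\}$. Then
\[
\frac\theta2\ \le\ \inf_T\Gc_T\ \le\ \limsup_{T\to\infty}\Gamma_T\ \le\ 21\,\theta .
\]
In particular, the following are equivalent:
\begin{enumerate}
\item[(i)] Blackwell's theorem holds for $\ell$;
\item[(ii)] $\V_T\le\W_T+o(1)$, uniformly over all performance measures and all restrictions of $\F$;
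\item[(iii)] $\fA_n$, $\fB_n$ and $\fC_n$ tend to zero.
\end{enumerate}
\end{theorem}

For a $\{0,1\}$-valued payoff, Blackwell's theorem therefore holds for its symmetrization exactly when $d_1,d_2,d_3$ are finite. Indeed, a finite dimension makes the corresponding complexity $O(n^{-1/2})$, by the facts recalled in the appendix. A shattered tree of depth $n$, or a shattered set of size $n$, makes it at least $1/2$.

The first argument in Proposition~\ref{prop:lower} also applies to the mixed game. There, $\fA_\infty=0$ alone is necessary and sufficient.

None of the three conditions follows from the other two. Let $Q=[-1,1]^{\mathbb N}$. Only (A) fails for the scalar payoff $\langle f,x\rangle$ on $Q\times\{\pm e_1,\pm e_2,\dots\}$. Only (B) fails for the vector payoff $fx$ on $\{\pm1\}\times Q$, which is the example of \cite{RST}. Only (C) fails for $xf$ on $Q\times\{\pm1\}$.

\subsection{Logarithmic Rates Are Necessary}

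The next theorem matches Corollary~\ref{cor:binary} up to the factor $\log\log T$. Its adversary reveals a hidden branch of a tree, as in lower bounds for swap regret and calibration \cite{DDFG,PR,Peng,Tang}.

\begin{theorem}\label{thm:log}
For all $d\ge1$ and $T\ge2$ there are a $\{0,1\}$-valued payoff on finite sets, with $d_1\le d$ and $d_2,d_3\le C\log T$, and a convex $G$ with $\W_1\le0$, such that
\[
\min\{\V_T,\Vm_T\}\ge\frac18\min\Big\{1,\frac d{\log_2(T+1)}\Big\}.
\]
\end{theorem}

\begin{proof}
Let $H=\lceil\log_2(T+1)/d\rceil$, and write the integers $0,\dots,T$ with $H$ digits in base $2^d$, most significant first. Put $A_h(i,j)=1$ if $i<j$ and the first digit where they differ is the $h$-th, and $A_h(i,j)=0$ otherwise. Thus $\sum_hA_h(i,j)=\ind{i<j}$.

Let $\F=\X$ be the words of length at most $T$ over four letters. Write $\preceq$ for the prefix order and $\wedge$ for the longest common prefix. A test is a pair $(\eta,h)$, where $\eta$ is a word of length $T$ and $1\le h\le H$. Define
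\[
\ell_{\eta,h}(f,x)=A_h(|f\wedge\eta|,|x|),\qquad
G(z,p)=\frac1H\max_\eta\Big[\sum_hz_{\eta,h}-\frac12-2\,p(x\not\preceq\eta)\Big].
\]
This $G$ is convex, and is $1$-Lipschitz in $z$.

\emph{Dimensions.} To learn an unknown row $A_h(i,\cdot)$, predict $0$ until the first mistake. That mistake reveals the first $h-1$ digits of $i$ and leaves fewer than $2^d$ possible rows. Halving then makes at most $d-1$ further mistakes, so $d_1\le d$. For fixed $f,f'$, the class defining $d_2$ has at most $(T+1)^2H$ members, so $d_2\le C\log T$. Given words $f_1,\dots,f_s$, the numbers $|f_a\wedge\eta|$ are determined by the longest prefix of $\eta$ that is a prefix of some $f_a$. For fixed $x$, the tests thus produce at most $(sT+1)H$ patterns on these words, so $d_3\le C\log T$.

\emph{The one-shot condition.} Given $p$, respond with a longest word $f$ such that $p(f\preceq x)\ge1/4$. Fix $\eta$. If $p(x\not\preceq\eta)\ge1/4$, the bracket is at most $1-\frac12-\frac12=0$. Otherwise $f\preceq\eta$, since no extension of $f$ could be a prefix of $\eta$ if this failed. Then $\sum_h\ell_{\eta,h}(f,p)=p(|x|>|f|)$. A word longer than $f$ either is not a prefix of $\eta$, or extends the prefix of $\eta$ of length $|f|+1$. Each event has probability below $1/4$, so the bracket is again at most $0$.

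\emph{The adversary.} Draw $\eta$ uniformly and let $x_t$ be its prefix of length $t$. The $t$-th letter is independent of $f_t$, so $|f_t\wedge\eta|<t$ with probability at least $3/4$. Evaluating the bracket at this $\eta$ gives expected performance at least $1/(4H)$ in either game. Finally, $H\le2\max\{1,\log_2(T+1)/d\}$.
\end{proof}

For $d=1$, each $A_h(i,j)$ is an inner product of two vectors that are zero or standard basis vectors, indexed by the first $h-1$ digits. So the rate $1/\log T$ given by Lemma~\ref{lem:fast}(a) is optimal.

\section{Examples and Comparison to Known Results}\label{sec:examples}

\subsection{$\Phi$-Regret}

The introduction of \cite{RST} contrasts statistical learning, where empirical risk minimization serves for every class, with the problem-specific algorithms of online learning. Our strategy gives an online counterpart.

\begin{corollary}\label{cor:erm}
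For every set $\X$ and every $T\ge32$, there is a randomized forecaster announcing $\hat p_t\in\Delta(\X)$ with the following property. For every loss $\lambda:A\times\X\to[-1,1]$, every map $b$ with $b(p)\in\operatorname{argmin}_a\lambda(a,p)$, and every adaptive adversary,
\[
\E\sup_{\psi:\Delta(\X)\to A}\frac1T\sum_{t=1}^T\big(\lambda(b(\hat p_t),x_t)-\lambda(\psi(\hat p_t),x_t)\big)\le32\,\Rad_L(\lambda)+12\,\Rad_k(\lambda)+40\,T^{-2/5},
\]
with $L$ and $k$ as in Theorem~\ref{thm:upper}.
\end{corollary}

\begin{proof}
Take $\F=\Delta(\X)$, $\ell_\psi(p,x)=\frac12(\lambda(b(p),x)-\lambda(\psi(p),x))$ and $G(z,p)=\sup_\psi z_\psi$. The single move $p$ is a valid response to $p$, so the strategy does not depend on $\lambda$ or $b$. Clearly $\fA_n\le\Rad_n(\lambda)$. With $Z_a=\frac1n\sum_t\epsilon_t\lambda(a,\x_t(\epsilon))$, the norm in the definition of $\fB_n$ is at most $\sup_aZ_a-\inf_aZ_a$. Thus $\fB_n\le2\Rad_n(\lambda)$. Apply the last part of Proposition~\ref{prop:master} with $s=1$.
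\end{proof}

Outside a vanishing fraction of rounds, $\hat p_t$ is a reweighting of past outcomes, and $b(\hat p_t)$ is a weighted empirical risk minimizer. The reductions of \cite{DDFG,PR} give better rates for swap regret, but start from an online learner for the particular class. The forecasters of \cite{FGMS,FM} are also class-independent. Their guarantees use a strongly convex regularizer on the outcomes or a bound on the Hilbert transform, whereas Corollary~\ref{cor:erm} uses only $\Rad_n(\lambda)\to0$.

\subsection{Blackwell's Approachability}

Let $E,E'$ be Banach spaces with unit balls $B,B'$. A \emph{bi-affine game on $(E,E')$} consists of convex sets $\F\subseteq B$ and $\X\subseteq B'$, a bi-affine map $\ell$ from $B\times B'$ into the unit ball of an arbitrary normed space, and a convex target $S$ with $\inf_{f\in\F}\dist(\ell(f,x),S)=0$ for all $x\in\X$. Let $\rho_n$ be the supremum of $\Rad_n(\beta)$ over bilinear forms $\beta:B\times B'\to[-1,1]$.

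\begin{corollary}
In every bi-affine game on $(E,E')$ and for every $L$, a deterministic strategy brings the average payoff within $16\rho_L+2^{L+3}/T$ of $S$. The supremum of the values of these games is at least $\rho_T/2$. Hence they are approachable at a uniform rate if and only if $\rho_n\to0$.

If $B$ and $B'$ are cubes, the distance is at most $C/\log T$ for $T\ge2$, whatever their dimensions and whatever the payoff norm.
\end{corollary}

\begin{proof}
Each test is the sum of a function of $f$, a function of $x$, and the bilinear form $\beta(f,x)=\frac14\sum_{\sigma,\tau=\pm1}\sigma\tau\,\ell_\phi(\sigma f,\tau x)$, which is bounded by $1$. Thus $\fD_L(\ell_\phi)=\fD_L(\beta)\le16\rho_L$. Apply Proposition~\ref{prop:master} to the mixed game and play barycenters. (Its proof pays an arbitrarily small $\eta$ for inexact responses; there is no loss if exact responses exist.)

For the converse, take $\F=B$, $\X=B'$, the payoff $(\beta(f,x),x)\in\mathbb R\oplus_\infty E'$, and $S=\{(r,x):r\le\inf_f\beta(f,x)\}$. The distance to $S$ is at least half the external regret for $\beta$. The first adversary of Proposition~\ref{prop:lower} applies.

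For cubes, Grothendieck's theorem \cite{Pisier} gives probability vectors $\mu,\nu$ with $|\beta(f,x)|\le2\|f\|_{L_2(\mu)}\|x\|_{L_2(\nu)}$. So Lemma~\ref{lem:fast}(a) applies with $\gamma=2$. Take $L=\lceil\frac12\log_2T\rceil$.
\end{proof}

In the case of cubes, martingale convergence is not uniform in the dimension for either space of moves, and it may fail altogether in the payoff space.

\subsection{Global Costs}

Let $\ell(f,x)$ be the coordinatewise product of $f\in\F$ and $x\in[0,1]^N$, where $\F\subseteq[0,1]^N$ is any convex set of allocations. Let the cost be any norm bounded by the sup norm. Each test has rank one, so Lemma~\ref{lem:fast}(a) and Proposition~\ref{prop:master} give
\[
\W_T\le\V_T\le\W_T+C/\log T ,
\]
independently of the number $N$ of machines. The first inequality holds because the adversary can play the barycenter of $p_t$ and treat $f_t$ as the answer to it. No concavity of the benchmark is needed, in contrast to the treatment in \cite{RST}.

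\section{Almost Sure Bounds}\label{sec:as}

For convex measures the same conditions give Hannan consistency and adaptive regret. Let $\Reg_I$ denote the performance measure computed on the rounds of an interval $I$.

\begin{corollary}
Suppose that $\fA_\infty=\fB_\infty=\fC_\infty=0$ and $G$ is convex. There is a strategy for the infinite game such that, against every adversary, almost surely
\[
\limsup_{T\to\infty}\ \max_{I\subseteq\{1,\dots,T\}}\ \frac{|I|}T\,(\Reg_I-\W_1)\le0 .
\]
\end{corollary}

\begin{proof}
Use epochs of lengths $1,2,3,\dots$, and play within $1/e$ of the value in epoch $e$. Let $Y_e$ be the performance in that epoch minus $\W_1$. The $Y_e$ are bounded, and their conditional means given the past are at most $\alpha_e=\Gamma_e+1/e$, which tends to zero. By the Azuma--Hoeffding inequality and the Borel--Cantelli lemma,
\[
N_J=\sum_{e\le J}e\,\big(Y_e-\E[Y_e\mid\text{past}]\big)=o(J^2)\quad\text{almost surely.}
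\]
If round $T$ lies in epoch $J$, then $T\sim J^2/2$. An interval consists of consecutive whole epochs and at most two partial ones. Convexity gives
\[
|I|\,(\Reg_I-\W_1)\le\sum_{e\le J}e\,\alpha_e+2\max_{e\le J}|N_e|+O(J)=o(T).\qedhere
\]
\end{proof}

\begin{thebibliography}{99}
\setlength{\itemsep}{0pt}
\bibitem{ABH} J. Abernethy, P. Bartlett and E. Hazan. Blackwell approachability and no-regret learning are equivalent. COLT, 2011.
\bibitem{Alon} N. Alon, O. Ben-Eliezer, Y. Dagan, S. Moran, M. Naor and E. Yogev. Adversarial laws of large numbers and optimal regret in online classification. STOC, 2021.
\bibitem{BPS} S. Ben-David, D. P\'al and S. Shalev-Shwartz. Agnostic online learning. COLT, 2009.
\bibitem{BS} A. Bernstein and N. Shimkin. Response-based approachability with applications to generalized no-regret problems. \emph{JMLR} 16, 2015.
\bibitem{Blackwell} D. Blackwell. An analog of the minimax theorem for vector payoffs. \emph{Pacific J. Math.} 6, 1956.
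\bibitem{DDFG} Y. Dagan, C. Daskalakis, M. Fishelson and N. Golowich. From external to swap regret 2.0: an efficient reduction for large action spaces. STOC, 2024.
\bibitem{Dann} C. Dann, Y. Mansour, M. Mohri, J. Schneider and B. Sivan. Rate-preserving reductions for Blackwell approachability. arXiv:2406.07585.
\bibitem{EKMM} E. Even-Dar, R. Kleinberg, S. Mannor and Y. Mansour. Online learning for global cost functions. COLT, 2009.
\bibitem{FGMS} M. Fishelson, N. Golowich, M. Mohri and J. Schneider. High-dimensional calibration from swap regret. arXiv:2505.21460.
\bibitem{FM} M. Fishelson and M. Mohri. High-dimensional online calibration from harmonic weights. arXiv:2610.07740.
\bibitem{HLM} S. Hanneke, R. Livni and S. Moran. Online learning with simple predictors and a combinatorial characterization of minimax in 0/1 games. COLT, 2021.
\bibitem{Peng} B. Peng. High dimensional online calibration in polynomial time. FOCS, 2025.
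\bibitem{PR} B. Peng and A. Rubinstein. Fast swap regret minimization and applications to approximate correlated equilibria. STOC, 2024.
\bibitem{Pet} S. Petermichl. Dyadic shifts and a logarithmic estimate for Hankel operators with matrix symbol. \emph{C. R. Acad. Sci. Paris} 330, 2000.
\bibitem{Maurey} G. Pisier. Remarques sur un r\'esultat non publi\'e de B. Maurey. S\'eminaire d'Analyse Fonctionnelle, \'Ecole Polytechnique, 1980--81.
\bibitem{Pisier} G. Pisier. Grothendieck's theorem, past and present. \emph{Bull. Amer. Math. Soc.} 49, 2012.
\bibitem{RST0} A. Rakhlin, K. Sridharan and A. Tewari. Online learning: random averages, combinatorial parameters, and learnability. NIPS, 2010.
\bibitem{RST} A. Rakhlin, K. Sridharan and A. Tewari. Online learning: beyond regret. arXiv:1011.3168.
\bibitem{Tang} J. Tang. Sharp bounds for high-dimensional online calibration. arXiv:2612.46695.
\bibitem{TW} C. Terry and J. Wolf. Irregular triads in 3-uniform hypergraph regularity. arXiv preprint, 2021.
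\bibitem{Ver} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{Vieille} N. Vieille. Weak approachability. \emph{Math. Oper. Res.} 17, 1992.
\end{thebibliography}

\appendix
\section*{Appendix}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:lag}}]
Fix $n$-periodic sequences $(q_r)$ and $(y_r)$. Let $\tau$ be uniform on $\{1,\dots,n\}$ and independent of $\epsilon_1,\dots,\epsilon_{L+1}$. Put $I_1=\{\tau,\dots,\tau+M-1\}$. Let $I_{i+1}$ be the left half of $I_i$ if $\epsilon_i=1$, and the right half otherwise. Then $I_{L+2}$ is a single point $r$. Modulo $n$, this point is uniform and independent of the signs. Let $\mu_i$ be the average of $y_t$ over $t\in I_i$. Given $\tau$, it depends only on $\epsilon_1,\dots,\epsilon_{i-1}$. We claim that
\begin{equation}\label{eq:identity}
D(g)=\frac8L\ \E\sum_{i=1}^L(\epsilon_i-\epsilon_{i+1})\,g(q_r,\mu_i).
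\end{equation}

Fix $i\le L$ and put $h=L-i$. The interval $I_i$ has four quarters of length $2^h$. The signs $\epsilon_i,\epsilon_{i+1}$ determine the index $a\in\{1,2,3,4\}$ of the quarter containing $r$. The later signs determine the position $U'\in\{0,\dots,2^h-1\}$ of $r$ in that quarter. A uniform point of $I_i$ is
\[
r+(b-a)2^h+U-U',
\]
where $b$ is uniform on $\{1,2,3,4\}$ and $U$ is uniform on $\{0,\dots,2^h-1\}$. The variables $r\bmod n$, $a$, $b$, $U$, $U'$ are independent. The factor $\epsilon_i-\epsilon_{i+1}$ equals $2$ if $a=2$, equals $-2$ if $a=3$, and vanishes otherwise. With $c(e)=\E\,g(q_r,y_{r+e2^h+U-U'})$, we obtain
\[
\E\,(\epsilon_i-\epsilon_{i+1})\,g(q_r,\mu_i)=\frac18\sum_{b=1}^4\big(c(b-2)-c(b-3)\big)=\frac{c(2)-c(-2)}8 .
\]
Since $U-U'$ is symmetric, $c(\pm2)=\frac1n\sum_{r=1}^n\sum_j\kappa_h(j)\,g(q_r,y_{r\pm j})$. Summing over $i$ proves \eqref{eq:identity}.

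The sum in \eqref{eq:identity} is at most
\[
\sup_f\sum_{i=1}^L\epsilon_i\,g(f,\mu_i)+\sup_f\sum_{i=1}^L(-\epsilon_{i+1})\,g(f,\mu_i).
\]
Given $\tau$, the sequence $(\mu_i)$ is a $\Delta(\X)$-valued tree for the signs $\epsilon_i$. Given $\tau$ and $\epsilon_1$, it is also a tree for the signs $-\epsilon_{i+1}$. Each term therefore has expectation at most $L\,\Rad_L(g)$, and $D(g)\le16\,\Rad_L(g)$. Apply the same argument to $-g$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:sample}}]
We symmetrize with a ghost sample, as in \cite{RST,Alon}, and then treat one move at a time. Let $f_1',\dots,f_m'$ be fresh independent draws from $\pi$. Fix $f_0\in\F$ and put $\xi_i^f=\ind{f_i=f}-\ind{f_i'=f}$, so that $\sum_f\xi_i^f=0$. By Jensen's inequality and the triangle inequality,
\begin{align*}
\E\Big\|\sum_i\big(\ell(f_i,x_i)-\ell(\pi,x_i)\big)\Big\|
&\le\E\Big\|\sum_i\big(\ell(f_i,x_i)-\ell(f_i',x_i)\big)\Big\|\\
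&\le\sum_{f\in\operatorname{supp}\pi}\E\Big\|\sum_i\xi_i^f\big(\ell(f,x_i)-\ell(f_0,x_i)\big)\Big\| .
\end{align*}
Fix $f$ and let $J_f=\{i:\xi_i^f\ne0\}$. Condition on $J_f$, on the ordered pairs $(f_i,f_i')$ for $i\notin J_f$, and on the unordered pairs $\{f_i,f_i'\}$ for $i\in J_f$. The variables $\xi_i^f$, $i\in J_f$, are then independent uniform signs, and each $x_i$ is a function of those with smaller index.

So the conditional expectation of the term for $f$ is at most $|J_f|\,\fB_{|J_f|}$, read as $0$ if $J_f$ is empty. Since $n\fB_n$ is nondecreasing and subadditive, this is at most $(|J_f|+k)\,\fB_k$. Each $i$ belongs to at most two of the sets $J_f$. The total is at most $(2m+Kk)\,\fB_k\le3m\,\fB_k$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:thin}}]
Let $q$ be the empirical distribution of $s$ independent draws $f_1,\dots,f_s$ from $\tilde q$. Jensen's inequality and symmetrization give
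\[
\E\|\ell(q,p)-\ell(\tilde q,p)\|\le\E_{x\sim p}\,\E\|\ell(q,x)-\ell(\tilde q,x)\|\le2\,\E_{x\sim p}\,\E\Big\|\frac1s\sum_{i=1}^s\epsilon_i\,\ell(f_i,x)\Big\|\le2\,\fC_s .
\]
Some realization of $q$ does at least as well as the mean.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:master}}]
Fix $\eta>0$ and a strategy $\sigma$ for the $T$-round announced game that guarantees $\W_T+\eta$. We will submit to $\sigma$ a sequence of $T$ distributions whose average is exactly $\bar x=\frac1T\sum_t\delta_{x_t}$. If $z^*$ is the average payoff of this simulated game, then $G(z^*,\bar x)\le\W_T+\eta$. With $\bar\ell$ the average payoff of the real game, it follows that
\begin{equation}\label{eq:compare}
\Reg_T\le\W_T+\eta+\|\bar\ell-z^*\| .
\end{equation}

Let $m=Mks$ and $n=\lfloor T/m\rfloor$. If $n\le2M$, then $5M^2ks/T\ge2$, and the claim follows by submitting $\delta_{x_1},\dots,\delta_{x_T}$. So assume $n>2M$.

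Extend the block distributions $y_1,\dots,y_n$ periodically and set $p_r=\sum_j\kappa(j)\,y_{r-j}$. For $M<r\le n$, the distribution $p_r$ is known before block $r$ starts. At that time the player submits it to $\sigma$, $m$ times in a row. Let $\tilde q_r$ be the average of the $m$ answers, and obtain $q_r$ from $(\tilde q_r,p_r)$ by Lemma~\ref{lem:thin}.

For $2M<t\le n$, the distribution $\pi_t=\sum_j\kappa(j)\,q_{t-j}$ is thus known before block $t$, and the player samples from it throughout that block. In the first $2M$ blocks and the last $T-nm$ rounds, the player makes a fixed arbitrary move.

For the analysis, complete the simulation after the game ends. Submit $p_1,\dots,p_M$, each $m$ times, and define $\tilde q_r$ and $q_r$ for $r\le M$ as before. Then submit $\delta_{x_t}$ for each of the last $T-nm$ rounds. There are $T$ submissions in all. Their average is $\bar x$, because $\sum_{r=1}^np_r=\sum_{r=1}^ny_r$. Extend $(q_r)$ periodically, which defines $\pi_t$ for all $t$.

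Let $z_t$ be the average realized payoff in block $t$. The last $T-nm$ rounds contribute at most $2m/T$ to $\|\bar\ell-z^*\|$. Hence
\begin{align*}
\|\bar\ell-z^*\|\le\frac{2m}T&+\frac mT\sum_{t=1}^n\|z_t-\ell(\pi_t,y_t)\|
+\frac mT\Big\|\sum_{t=1}^n\ell(\pi_t,y_t)-\sum_{r=1}^n\ell(q_r,p_r)\Big\|\\
&+\frac mT\sum_{r=1}^n\|\ell(q_r,p_r)-\ell(\tilde q_r,p_r)\| .
\end{align*}
In the first sum, each of the first $2M$ terms is at most $2$. Each later term has expectation at most $3\fB_k$, by Lemma~\ref{lem:sample} with $K=Ms$, applied conditionally on the earlier blocks. By periodicity, coordinate $\phi$ of the vector in the middle norm is exactly $nD(\ell_\phi)$. Each term of the last sum is at most $2\fC_s$. Since $nm\le T$,
\[
\E\|\bar\ell-z^*\|\le\fD_L+3\,\fB_k+2\,\fC_s+\frac{(4M+2)m}T .
\]
As $(4M+2)m\le5M^2ks$, the first claim follows from \eqref{eq:compare} on letting $\eta\to0$.

In the mixed game take $m=1$, let $y_t$ be the adversary's mixed move, put $q_r=\tilde q_r$, and play $\pi_t$ itself for $t>2M$. Only the middle term and the first $2M$ rounds contribute, which gives $\fD_L+4M/T$. The case $T\le2M$ is again trivial.

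For the last claim, let $\sigma$ answer each $p$ by $b(p)$. This guarantees $0$ by convexity. We may take $q_r=\tilde q_r=b(p_r)$, so the last sum vanishes.
\end{proof}

The remaining proofs use three known facts about a $\{0,1\}$-valued class, for $d\ge1$.
\begin{enumerate}
\item[(F1)] If its VC dimension is at most $d$, its Rademacher average on any $n$ points is at most $C\sqrt{d/n}$. Consequently, the means of all its members under a given distribution are within $C\sqrt{d/n}$ of their averages on some list of $n$ points \cite[Section 8.3]{Ver}.
\item[(F2)] If its Littlestone dimension is at most $d$, its sequential Rademacher complexity at depth $n$ is at most $C\sqrt{d/n}$ \cite{Alon}.
\item[(F3)] If its Littlestone dimension is at most $d$, there is a family of at most $(n+1)^d$ deterministic rules, each labelling a point using only the points seen so far, with the following property. For every member of the class and every sequence of at most $n$ points, some rule agrees with that member on the whole sequence \cite{BPS}.
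\end{enumerate}
The bounds in (F1) and (F2) hold with or without absolute values inside the supremum.

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:fast}}]
Use the notation of \eqref{eq:identity} and condition on $\tau$. The sequence $(\mu_i)$ is a martingale. Summation by parts gives
\begin{equation}\label{eq:parts}
\sum_{i=1}^L(\epsilon_i-\epsilon_{i+1})\mu_i=\epsilon_1\mu_1+\sum_{i=1}^{L-1}\epsilon_{i+1}(\mu_{i+1}-\mu_i)-\epsilon_{L+1}\mu_L .
\end{equation}

(a) Let $v_i$ be the mean of $v$ under $\mu_i$, and apply this linear map to \eqref{eq:parts}. The terms on the right are martingale differences, so the expected squared norm of their sum is
\[
\|v_1\|^2+\sum_{i<L}\E\|v_{i+1}-v_i\|^2+\E\|v_L\|^2=2\,\E\|v_L\|^2\le2 .
\]
By \eqref{eq:identity} and the Cauchy--Schwarz inequality, $|D(g)|\le8\sqrt2\,\gamma/L\le12\gamma/L$.

(b) Let $\mu_i^+$ and $\mu_i^-$ be the averages of $y_t$ over the left and right halves of $I_i$. Both depend only on $\epsilon_1,\dots,\epsilon_{i-1}$. Put $\delta_i(f)=\frac12(g(f,\mu_i^+)-g(f,\mu_i^-))$. Then $g(f,\mu_{i+1})-g(f,\mu_i)=\epsilon_i\delta_i(f)$, and so all partial sums $\sum_{j\le i}\epsilon_j\delta_j(f)$ lie in $[-1,1]$. By \eqref{eq:identity} and \eqref{eq:parts}, it suffices to show
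\begin{equation}\label{eq:goal}
\E\sup_f\Big|\sum_{i<L}\epsilon_{i+1}\epsilon_i\,\delta_i(f)\Big|\le Cd\log(2dL).
\end{equation}

We first build a cover. The VC dimension is at most the Littlestone dimension. By (F1), we can fix for each distribution a list of $N=\lceil CdL^2\rceil$ points that approximates the means of all $g(f,\cdot)$ within $1/L$. Along a path $\epsilon$, concatenate the lists for $\mu_1^+,\mu_1^-,\mu_2^+,\mu_2^-,\dots$, up to level $L-1$. Run a rule from (F3) on this sequence. Let $\bv_i(\epsilon)$ be half the difference of its average labels on the two lists of level $i$. This defines a tree with values in $[-\frac12,\frac12]$. We obtain a set $V$ of at most $(2NL+1)^d$ trees such that, for every $f$ and $\epsilon$, some $\bv\in V$ satisfies
\begin{equation}\label{eq:cover}
|\bv_i(\epsilon)-\delta_i(f)|\le1/L\qquad\text{for all }i<L .
\end{equation}

Write $S_i=\sum_{j\le i}\epsilon_j\bv_j(\epsilon)$. Whenever \eqref{eq:cover} holds, $|S_i|\le2$ for all $i$. We may therefore set each tree to zero after the first time that $|S_i|>2$, without losing the covering property. Now $|S_i|\le3$ on every path of every tree.

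Fix $\bv\in V$, and put $Q=\sum_{i<L}\bv_i^2$ and $Z_\bv=\sum_{i<L}\epsilon_{i+1}\epsilon_i\bv_i$. The process
\[
\cos(S_i/4)\Big/\prod_{j\le i}\cos(\bv_j/4)
\]
is a martingale with mean one. Since $\cos(S_i/4)\ge\frac12$ and $1/\cos u\ge e^{u^2/2}$ for $|u|<\pi/2$, we get $\E e^{Q/32}\le2$. The inequality $\cosh u\le e^{u^2/2}$, applied successively to the signs $\epsilon_{i+1}$, gives $\E e^{\pm Z_\bv/4-Q/32}\le1$. By the Cauchy--Schwarz inequality, $\E e^{\pm Z_\bv/8}\le\sqrt2$. Hence
\[
\E\max_{\bv\in V}|Z_\bv|\le8\log(2\sqrt2\,|V|)\le Cd\log(2dL).
\]
By \eqref{eq:cover}, the left side of \eqref{eq:goal} exceeds this by at most $1$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:binary}}]
The difference $\ell_\phi(f,x)-\ell_\phi(f',x)$ equals $\ind{\ell_\phi(f,x)>\ell_\phi(f',x)}-\ind{\ell_\phi(f',x)>\ell_\phi(f,x)}$. So (F2) gives $\fB_k\le C\sqrt{d_2/k}$, and (F1) gives $\fC_s\le C\sqrt{d_3/s}$. By Proposition~\ref{prop:master} and Lemma~\ref{lem:fast}(b),
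\[
\Gamma_T\le C\Big(\frac{d_1\log(2d_1L)}L+\sqrt{\frac{d_2}k}+\sqrt{\frac{d_3}s}+\frac{4^Lks}T\Big).
\]
For the first claim, use the parameters of Theorem~\ref{thm:upper} with $s=k$. We may assume $d_1\le\log T$, since $\Gamma_T\le2$. For the second, take $L$, $k$ and $s$ to be sufficiently large constant multiples of $(d_1/\varepsilon)\log(2d_1/\varepsilon)$, $d_2/\varepsilon^2$ and $d_3/\varepsilon^2$, rounded up.
\end{proof}

\end{document}
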